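\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\operatorname{ind}}

\begin{document}

\title{Stochastic Bounded Confidence Opinion Dynamics: When Do Close Pairs Make a Close Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In stochastic bounded confidence dynamics, neighbors average their noisy opinions with a probability that falls with their disagreement. Concentration bounds for two agents have been proposed as a building block for networks. We determine how much of such a bound a network inherits, assuming mutual influence, non-increasing influence functions with values below one, and i.i.d.\ non-degenerate sub-Gaussian noise. Suppose that every edge of a connected network of $n\ge3$ agents, run on its own, has tails at most $\exp(-k^{\theta-o(1)})$ uniformly in time, where $0<\theta<1$. We find the exact worst-case tail exponent of the network and show that it is attained on every tree. It is positive if and only if $\theta$ exceeds an explicit threshold $\theta_n$, which equals $1/5$ for three agents and increases to $1/2$ with $n$. At the threshold, we construct on every tree influence functions for which each isolated pair is stable, while the opinions in the network drift apart, at most times, as fast as independent random walks up to logarithmic factors.
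\end{abstract}

\section{Introduction}
A society is held together by ties between pairs of people. It is therefore natural to study opinion formation one tie at a time, and to expect that ties which keep pairs close will keep a connected group close.

Stochastic bounded confidence (SBC) dynamics, introduced by Baccelli, Chatterjee and Vishwanath \cite{BCV}, allow this expectation to be tested. Opinions are perturbed by noise, and two neighbors who meet with opinion difference $x$ compromise with probability $G(x)$. A pair is stable if $G(x)$ is at least of order $x^{-(2-\delta)}$ for some $\delta>0$, and unstable if it is at most of order $x^{-(2+\delta)}$. Stability conditions for networks are also given in \cite{BCV}.

Sushmitha Shree, Kishore, Chatterjee and Jagannathan \cite{source} began the finite-time analysis. Under the first of these conditions, they bounded the difference $Y(t)$ of two agents by
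\begin{equation}\label{eq:source}
\PP_0\big(|Y(t)|\ge c\,t^{\frac12-\beta}\big)\le c_1t^2\exp\big(-c_2t^{\frac\delta6-\frac{2\beta}3}\big)
\end{equation}
for $0<\beta<\delta/4$, and proposed this as a step towards general graphs. The sequel \cite{sequel} treats a leader-follower bistar graph, with bounded noise and stronger power-law assumptions. In continuous time, the two-agent model is a diffusion with position-dependent resetting. For power-law rates, its steady state is studied in \cite{Woo,KR} and its hitting times in \cite{Pinsky}. The stretched exponential behavior found there has exponent $\delta/2$.

These estimates start from a power-law bound on the influence function. We ask whether the two-agent \emph{conclusion} is itself enough for a network. If every pair is concentrated, must the network be concentrated?

The answer depends on the strength of the concentration, and we find the dependence exactly. For three agents, pair tails $\exp(-k^\theta)$ with $\theta>1/5$ always give stretched exponential tails for the network. On the other hand, two pairs with tails $\exp(-k^{1/5-o(1)})$, both satisfying \eqref{eq:source} with $\delta=3/5$, can become unstable when they share an agent. This happens although influence is mutual and non-increasing, and no compromise increases the variance of the opinions. To our knowledge, neither this phenomenon nor the threshold has been described before.

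Sec.~\ref{sec:model} specifies the model, and Sec.~\ref{sec:main} states the results. Sec.~\ref{sec:outline} explains the mechanism for three agents and then reduces the results to three theorems, which are proved in the Appendix.

\section{Stochastic Bounded Confidence Dynamics on a Network}\label{sec:model}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph on $n\ge2$ agents. Each edge $e$ has a non-increasing influence function $G_e:[0,\infty)\to[0,1)$. The value $1$ is excluded because it can trap a pair with bounded noise in a bounded set. The \emph{gap} of $e=uv$ in an opinion vector $x$ is $d_e(x)=|x_u-x_v|$.

In each time slot, the pairs that meet form a random matching. The matchings are i.i.d., and each edge meets with probability at least $p>0$. Each edge that meets \emph{fires}, independently, with probability $G_e(d_e(X(t)))$. Let $A(t)$ be the matrix that replaces both opinions on every firing edge by their average. Then
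\[
X(t+1)=A(t)X(t)+\xi(t).
\]
The noise variables $\xi_u(t)$ are i.i.d.\ over agents and slots, and $\xi(t)$ is independent of $A(t)$ and of the past. They have zero mean and positive variance, and $\EE\exp(\lambda\xi_u(t))\le\exp(\lambda^2\sigma^2/2)$ for all real $\lambda$. These assumptions hold throughout.

The \emph{spread} of $x$ is $\Delta(x)=\max_ux_u-\min_ux_u$. We write $\Delta(t)=\Delta(X(t))$, and $\PP_x$ for the law started at $x$.

\begin{definition}[Concentration exponent]
The exponent $\kappa$ of the dynamics is the supremum of those $\theta>0$ for which
\[
\sup_{t\ge0}\PP_0(\Delta(t)\ge k)\le\exp(-k^\theta)\quad\text{for all large }k,
\]
and is $0$ if there is no such $\theta$. The \emph{pair exponent} $\kappa_e$ is the exponent of two agents who meet in every slot and have influence function $G_e$.
\end{definition}

Thus $\kappa_e$ refers to the two-agent system of \cite{source}. If $\kappa>0$, the opinion differences are tight and all their moments are bounded in time.

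\section{Main Result and Discussion}\label{sec:main}
Fix $n\ge3$ and $\theta\in(0,1)$. Put $m=n-1$ and $\rho=\theta/(1-\theta)$. Let $\zeta_j=0$ for $j\le0$, and
\begin{equation}\label{eq:rec}
\rho\,\zeta_j=1+\zeta_{j-1}-\zeta_{j-m},\qquad j\ge1.
\end{equation}
Let $N$ be the first $j\ge1$ with $\zeta_{j+1}\le\zeta_j$. Define
\[
\psi_n(\theta)=\frac1{1+\zeta_N},\qquad
\theta_n=\frac{m-1}{m-1+m^{m/(m-1)}},
\]
with $N=\infty$ and $\psi_n(\theta)=0$ if there is no such $j$.

\begin{proposition}\label{prop:main}
Let $n\ge3$ and $0<\theta<1$.
\begin{enumerate}
\item[(a)] If $\kappa_e\ge\theta$ for every edge of some spanning tree of $\mathcal G$, then $\kappa\ge\psi_n(\theta)$.
\item[(b)] On every tree with $n$ agents, there are influence functions with $\kappa_e\ge\theta$ for all $e$ and $\kappa=\psi_n(\theta)$.
\item[(c)] $\psi_n(\theta)>0$ if and only if $\theta>\theta_n$.
\end{enumerate}
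\end{proposition}

A zero exponent would still be compatible with stability and heavy tails. The next result shows that stability itself can fail.

\begin{proposition}\label{prop:unstable}
On every tree with $n\ge3$ agents, there are influence functions with $\kappa_e\ge\theta_n$ for all $e$, and a constant $b$, such that for every initial state $x$,
\begin{equation}\label{eq:drift}
\lim_{t\to\infty}\frac1t\sum_{s=0}^{t-1}\PP_x\Big(\Delta(s)\le\frac{\sqrt t}{(\log t)^b}\Big)=0.
\end{equation}
In particular, the opinion differences have no stationary distribution.
\end{proposition}

The growth in \eqref{eq:drift} is maximal up to the logarithm, since $\EE_0\Delta(t)^2\le2n\sigma^2t$ for all influence functions; see \eqref{eq:energy}.

To compare with \eqref{eq:source}, take $n=3$, so that $\theta_3=1/5$, and let $0<\beta<1/2$. Each pair in Proposition~\ref{prop:unstable} satisfies
\[
\PP_0\big(|Y(t)|\ge c\,t^{\frac12-\beta}\big)\le\exp\big(-t^{\frac1{10}-\frac\beta5-o(1)}\big),
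\]
which implies \eqref{eq:source} with $\delta=3/5$. Each pair also converges to a stationary distribution (Appendix~\ref{app:upper}). Yet on the three-agent path, the time average of $\PP_0(\Delta(t)\ge c\,t^{1/2-\beta})$ tends to one. Hence \eqref{eq:source} cannot be extended to networks by using it as a black box.

The thresholds $\theta_3=0.2$, $\theta_4\approx0.278$, $\theta_5\approx0.321$ increase to $1/2$. A pair exponent of $1/2$ is therefore the weakest that suffices for networks of every size. For $\theta\ge1/2$, we have $N=m$ and
\[
\psi_n(\theta)=\big(1+\rho^{-1}+\dots+\rho^{-m}\big)^{-1},
\]
so $\psi_n(1/2)=1/n$. Closer to the threshold the loss is much larger: $\psi_3(1/3)=1/11$, $\psi_3(1/4)=1/85$, and
\begin{equation}\label{eq:singular}
\log_2\frac1{\psi_3(\theta)}=\frac{2\pi}{5\sqrt{\theta-1/5}}+\mathcal O(1),\qquad\theta\downarrow\tfrac15.
\end{equation}

The loss is caused by differences between the edges. By Theorem~\ref{thm:index} below, there is none if all edges have the same influence function, or if all of them follow power laws. The extremal functions alternate between long plateaus and steep drops, and the drops of different edges are interleaved.

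\section{Proof Outline}\label{sec:outline}
\subsection{Three Agents: The Basic Mechanism}
This subsection is informal. Noise needs about $x^2$ slots to change a gap of size $x$ appreciably. An edge is therefore strong at scale $x$ if $x^2G(x)$ is large, and weak if $x^2G(x)\le1$.

Take scales with $\ell_{i+1}=\ell_i^2$. Give the first edge the influence $\ell_{i+1}^{-2}$ on $(\ell_i,\ell_{i+2}]$ for even $i$, and give the second edge the same for odd $i$. An isolated pair must cross a barrier before its gap passes a drop at $\ell_i$, and this has probability about $\exp(-\ell_i^{1/2})$. Going on to $\ell_i^{5/2}$ has a similar cost. The pair exponent is thus $1/5$.

In the network, the barriers need not be crossed. The gap of one edge diffuses freely from $\ell_i$ to about $\ell_{i+1}$. That edge then fires, and the middle agent moves by half of the gap. This can throw the gap of the other edge over its barrier at $\ell_{i+1}$. The edges then exchange roles.

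\subsection{Extending to General Networks}
For non-increasing $G:[0,\infty)\to[0,1)$, define
\begin{align*}
\Phi_G(x)&=\max\Big\{1,\ \sup_{y\le x}y\sqrt{G(y)}\Big\},\\
\ind(G)&=\liminf_{x\to\infty}\frac{\log\Phi_G(x)}{\log x}.
\end{align*}
The function $\Phi_G(x)$ measures the highest barrier below $x$. The first step shows that a tree behaves like a single pair which uses the weakest edge at every scale.

\begin{theorem}\label{thm:index}
Let $G_*$ be the pointwise minimum of the influence functions on a spanning tree of $\mathcal G$.
\begin{enumerate}
\item[(a)] $\kappa\ge\ind(G_*)$.
\item[(b)] Equality holds if $n=2$, or if $\mathcal G$ is a tree and $\ind(G_e)>0$ for all $e$.
\end{enumerate}
In particular, $\kappa_e=\ind(G_e)$.
\end{theorem}

Part (a) uses one barrier that is common to all edges. Part (b) repeatedly transfers a large gap from one edge to another and then enlarges it. What remains is a deterministic extremal problem.

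\begin{theorem}\label{thm:extremal}
Let $n\ge3$ and $0<\theta<1$. Then $N<\infty$ if and only if $\theta>\theta_n$. If influence functions $G_1,\dots,G_m$ all have index at least $\theta$, then
\[
\ind\big(\min\nolimits_iG_i\big)\ge\psi_n(\theta).
\]
For $\theta>\theta_n$, some such functions give equality.
\end{theorem}

An edge can be weak at a large scale only if it was strong over a long earlier range of scales. The recurrence \eqref{eq:rec} describes edges that take turns being weak, each for as long as it can. We show that no other schedule does better by a weighted covering argument, whose weights are the increments of $\zeta_j$.

This problem resembles search on $m$ rays. The constant $m^m/(m-1)^{m-1}$ also appears there, as does the question of the greatest distance reachable with a given competitive ratio \cite{LS}. We use no result from that setting.

\subsection{Instability at the Threshold}
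Label the edges of a tree periodically as $e_i$, $i\in\mathbb Z$, with period $m$. Let $\mu=m^{1/(m-1)}$ and $\ell_i=\exp(\mu^i)$. Choose $i_0\ge2$ such that $\ell_i\ge i^2\ell_{i-1}$ for all $i\ge i_0$. For these $i$, set
\begin{equation}\label{eq:example}
G_{e_i}(x)=\begin{cases}
\ell_i\,x^{-3},&\ell_i/i<x\le\ell_i,\\
\ell_{i+1}^{-2},&\ell_i<x\le\ell_{i+m}/(i+m).
\end{cases}
\end{equation}
Each function equals $1/2$ before its first such interval. The choice of $i_0$ makes these functions non-increasing.

\begin{theorem}\label{thm:example}
On any tree with $n\ge3$ agents, the functions \eqref{eq:example} have index at least $\theta_n$, and \eqref{eq:drift} holds for some $b$ and all $x$.
\end{theorem}

Here the probabilities must be estimated up to logarithmic factors. Between consecutive scales $\ell_i$, the two sides of the weak edge move as tight groups, and the difference of their means is a random walk. Only $\mathcal O(\log\log t)$ transfers are needed to reach $\sqrt t$, and each costs a constant factor.

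Theorems~\ref{thm:index} and~\ref{thm:example} give Proposition~\ref{prop:unstable}; integrating \eqref{eq:drift} over $x$ rules out a stationary law. This also gives Proposition~\ref{prop:main}(b) for $\theta\le\theta_n$. The rest of Proposition~\ref{prop:main} follows from Theorems~\ref{thm:index} and~\ref{thm:extremal}.

\section{Concluding Remarks}
For mutual, non-increasing influence and sub-Gaussian noise, we found the exact tail exponent that two-agent concentration guarantees over all connected networks of $n$ agents. Every tree is a worst case. On a given graph with cycles, assuming concentration on all edges may lower the threshold, since a whole cut must then be weak at once. We leave the threshold for such graphs open.

\appendix
\subsection{Notation and Elementary Facts}
Positive constants $c,C$ may change from line to line. They may depend on the model and on fixed exponents, but not on times, states or scales. The norm is Euclidean.

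Let $R(x)$ be the distance from $x$ to the constant vectors. Then $\Delta(x)\le\sqrt2R(x)$ and $R(x)\le\sqrt n\,\Delta(x)$. For every vector $x$,
\begin{equation}\label{eq:dissipation}
R(x)^2-R(A(t)x)^2=\tfrac12\sum_{e\text{ fires}}d_e(x)^2,
\end{equation}
and the same holds with the norm in place of $R$. The widest edge of a spanning tree has gap at least $R(x)/n^{3/2}$. If it fires, $R(x)^2$ is multiplied by at most $1-1/(2n^3)$.

We also use the fact that
\begin{equation}\label{eq:poly}
\ind(G)>0\ \Longrightarrow\ G(x)\ge x^{-C}\text{ for large }x.
\end{equation}
Indeed, take $0<\alpha<\ind(G)$ and $y=(2x)^{1/\alpha}$. For large $x$, we have $2x\le\Phi_G(y)\le\max\{x,y\sqrt{G(x)}\}$.

\subsection{Proof of Theorem~\ref{thm:index}(a)}\label{app:upper}
The next lemma also applies to a disconnected network. In that case, $R$ is the distance to the vectors that are constant on each component, and a spanning tree means one for each component. The proof is the same.

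\begin{lemma}\label{lem:confine}
Let $r\ge1$, and suppose $G_f(3r)\ge g>0$ for all edges $f$ of a spanning tree. If $R(x)\le r$, then
\[
\PP_x\Big(\max_{s\le t}R(X(s))>2r\Big)\le C\Big(1+\frac{t\sqrt g}r\Big)\exp(-cr\sqrt g).
\]
\end{lemma}
\begin{proof}
Let $T=\lceil r/\sqrt g\rceil\le2r/\sqrt g$. Write $X=Z+U$, where $Z(0)=x$, $U(0)=0$, and
\begin{align*}
Z(s+1)&=A(s)Z(s),\\ U(s+1)&=A(s)U(s)+\xi(s).
\end{align*}
Let $\tau$ be the first time at which $\|U\|>r/2$. By convexity, averaging does not increase $\sum_u\cosh(\lambda U_u)$. This sum, multiplied by $\exp(-\lambda^2\sigma^2s/2)$, is therefore a supermartingale. The maximal inequality with the best $\lambda$ gives
\[
\PP_x(\tau\le T)\le2n\exp\big(-r^2/(8n\sigma^2T)\big).
\]

Before $\tau$, we have $R(X)\le3r/2$, so all gaps are below $3r$. The tree edge that is widest for $Z(s)$ then fires with conditional probability at least $pg$. Hence
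\[
\EE_x[R(Z(T))^2;\tau>T]\le r^2\big(1-pg/(2n^3)\big)^T.
\]
By Markov's inequality, outside an event of probability $C\exp(-cr\sqrt g)$, both $\tau>T$ and $R(Z(T))\le r/2$ hold. In that case $R(X)\le2r$ on $[0,T]$ and $R(X(T))\le r$. Apply this to $\lceil t/T\rceil$ successive blocks.
\end{proof}

We may assume $\ind(G_*)>0$. Fix $0<\alpha<\ind(G_*)$. Let $B=\{x:R(x)\le r_0\}$, where $r_0$ is a large constant. For large $k$, there is $y\in[k^\alpha,k]$ with $y\sqrt{G_*(y)}\ge k^\alpha$. Since $\Delta\ge k$ implies $R>2y/3$, Lemma~\ref{lem:confine} with $r=y/3$ gives, for $t\ge1$,
\begin{equation}\label{eq:finite}
\sup_{x\in B}\PP_x\Big(\max_{s\le t}\Delta(s)\ge k\Big)\le Ct\exp(-ck^\alpha).
\end{equation}

It remains to remove the factor $t$. Choose $a$ with $\PP(\|\xi(0)\|\le a)\ge1/2$, and take $r_0$ large compared with $n^3a$. Outside $B$, a slot in which the widest tree edge fires and $\|\xi\|\le a$ reduces $R$ by a fixed factor. By \eqref{eq:poly}, from any state with $\Delta<k$ the chain thus reaches $B$ within $C\log k$ slots with probability at least $\exp(-C\log^2k)$.

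Let $\tau_B=\min\{s\ge1:X(s)\in B\}$. For $x\in B$, it follows that
\begin{multline*}
\PP_x(\tau_B>s)\le Cs\exp(-ck^\alpha)\\
+\big(1-\exp(-C\log^2k)\big)^{\lfloor(s-1)/\lceil C\log k\rceil\rfloor}.
\end{multline*}
Taking $k=(\log s)^{2/\alpha}$ gives $\sup_{x\in B}\PP_x(\tau_B>s)\le Cs^{-5}$.

Now let $k$ be any large number, and decompose according to the last visit to $B$. By Cauchy--Schwarz and \eqref{eq:finite},
\begin{align*}
\PP_0(\Delta(t)\ge k)&\le\sum_{s\ge1}\sup_{x\in B}\PP_x(\tau_B>s,\ \Delta(s)\ge k)\\
&\le C\exp(-ck^\alpha/2)\sum_{s\ge1}s^{-2}.
\end{align*}
This is uniform in $t$, so $\kappa\ge\alpha$. \hfill$\square$

For two agents with $\ind(G)>0$, the difference regenerates at each firing. The bound on $\tau_B$ shows that the cycles have finite mean, and a cycle can have length one. The renewal theorem then gives convergence to a stationary law.

\subsection{Proof of Theorem~\ref{thm:index}(b)}
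From now on, the network is a tree. The two \emph{sides} of an edge are the components left by deleting it. Put $\eta=2^{-n-3}$. Let $\Pi(e,y)$ be the set of states within distance $\eta y$ of a vector $a\one+y\one_S$, where $a\in\mathbb R$ and $S$ is a side of $e$. These states consist of two camps about $y$ apart, and have spread at least $y/2$. Note that $\Pi(e,y)=-\Pi(e,y)$.

We use the standard relative entropy method for lower bounds.

\begin{lemma}\label{lem:tilt}
There is $v_0>0$ with the following property. Let $\QQ$ be obtained by modifying $T$ slots of the dynamics as follows.
\begin{enumerate}
\item[(i)] Noise variables are exponentially tilted to have prescribed means in $[-v,v]$, where $v\le v_0$.
\item[(ii)] Some firing probabilities that are at most $g_1$ are replaced by $0$. We say that these edges are \emph{blocked}.
\item[(iii)] Some firing probabilities in $[g_0,\lambda)$ are raised to $\lambda\le1$.
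\end{enumerate}
The choices in (ii) and (iii) may depend on the past. If $\QQ(\mathcal A)\ge1/2$, then
\[
\PP(\mathcal A)\ge\tfrac14\exp\big(-CT[v^2+g_1+\lambda\log^+(\lambda/g_0)]\big),
\]
where the last term is omitted if (iii) is not used. Moreover, if $U(0)=0$ and $U(t+1)=A(t)U(t)+\xi(t)-\EE_\QQ\xi(t)$, then
\begin{equation}\label{eq:U}
\QQ\Big(\max_{t\le T}\|U(t)\|>a\Big)\le CT/a^2.
\end{equation}
\end{lemma}
\begin{proof}
The log moment generating function of the noise is smooth and has positive second derivative at $0$. Small tilts therefore exist, have bounded variance, and have relative entropy at most $Cv^2$. Blocking a probability $g$ costs $-\log(1-g)\le Cg$, because $g\le\max_eG_e(0)<1$. Raising a probability costs at most $\lambda\log^+(\lambda/g_0)$.

By the chain rule, the total relative entropy is at most $CT$ times the bracket. By data processing, it is at least $\QQ(\mathcal A)\log(1/\PP(\mathcal A))-\log2$. This proves the first bound.

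Under $\QQ$, the conditional mean of $\|U\|^2$ grows by at most $C$ per slot. Optional stopping gives \eqref{eq:U}.
\end{proof}

\begin{lemma}\label{lem:open}
Let $y$ be large, $R(x)\le\eta y/2$ and $T=\lceil y/v_0\rceil$. For every edge $e$, we have $\PP_x(X(T)\in\Pi(e,y))\ge\exp(-Cy)$.
\end{lemma}
\begin{proof}
Block $e$ throughout, and give the noise the mean $(y/T)\one_S$ for a side $S$ of $e$. Every $A(t)$ then fixes $\one_S$, so
\[
R(X(T)-y\one_S)\le R(x)+\|U(T)\|.
\]
By \eqref{eq:U}, this is at most $\eta y$ with $\QQ$-probability at least $1-C/y$. Apply Lemma~\ref{lem:tilt} with $g_1=1$.
\end{proof}

The next lemma transfers a gap from $e$ to $e'$ and enlarges it.

\begin{lemma}\label{lem:transfer}
Fix $K\ge2n/\eta$. There are constants $C_0,C$, depending also on $K$, with the following property. Let $H\ge C_0$, $y\ge C_0H$ and $0<\gamma\le1$. Let $e,e'$ be edges with $y^2G_{e'}(\eta y)\le H^2$. If $e\ne e'$, assume also that $y^2G_f(2y)\ge\gamma$ for all $f\ne e'$. Put $T=\lceil y^2/H\rceil$.

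Then, from any state in $\Pi(e,y)$, with probability at least $\gamma^C\exp(-CH)$, we have $X(2T)\in\Pi(e',Ky)$ and $\Delta(t)\ge\eta y$ for all $t\le2T$.
\end{lemma}
\begin{proof}
Choose sides $S$ of $e$ and $S'$ of $e'$ with $S\subseteq S'$. Write $e'=uw$ with $u\in S'$. After a translation, and a change of sign of opinions and noise if needed, $\|X(0)-y\one_S\|\le\eta y$.

Let $z(0)=\one_S$ and $z(t+1)=A(t)z(t)$, so that $z(t)\in[0,1]^{\mathcal V}$. Call an agent \emph{reached} if its entry of $z(t)$ is positive. Reached agents stay reached. The least positive entry can decrease only when a new agent is reached, and then by a factor of at most two. So every positive entry is at least $2^{-n}=8\eta$. Bounds of this kind are familiar for products of averaging matrices \cite{Lorenz}.

Let $\lambda=C_1/T$ for a large constant $C_1$, and define $\QQ$ as follows.
\begin{itemize}
\item While $t<T$ and $u$ is not reached, consider the edge after the last reached agent on the path from $S$ to $u$. If its gap is at most $2y$ and its firing probability is below $\lambda$, raise that probability to $\lambda$.
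\item Block $e'$ whenever its gap is at least $\eta y$.
\item For $T\le t<2T$, give the noise the mean $v\one_{S'}$, where $v=Ky/T$.
\end{itemize}
The first rule is not used if $e=e'$. For large $C_0$, we have $T\ge2n$, $\lambda\le1$ and $v\le v_0$. By \eqref{eq:U}, the event $\mathcal N=\{\max_{t\le2T}\|U(t)\|\le\eta y\}$ then has $\QQ$-probability at least $3/4$.

On $\mathcal N$, for $t\le T$, we have $\|X(t)-yz(t)\|\le2\eta y$, so all gaps are at most $2y$. Split $[0,T)$ into $n$ blocks of at least $\lfloor T/n\rfloor$ slots. If $u$ is not reached by time $T$, then some block makes no progress along the path. The $\QQ$-probability that this happens and $\mathcal N$ holds is at most $n(1-p\lambda)^{\lfloor T/n\rfloor}$, which is at most $1/4$ for large $C_1$.

So, with $\QQ$-probability at least $1/2$, the event $\mathcal N$ holds and $u$ is reached by time $T$. On this event, we claim that for $t\le2T$ the vector $z(t)$ vanishes outside $S'$ and
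\begin{equation}\label{eq:track}
\|X(t)-yz(t)-v(t-T)^+\one_{S'}\|\le2\eta y.
\end{equation}
We argue by induction. If $u$ is not reached at time $t$, then $t<T$ and $z_u(t)=z_w(t)=0$, so a firing of $e'$ does not change $z$. If $u$ is reached, \eqref{eq:track} shows that the gap of $e'$ is at least $8\eta y-3\eta y$. Then $e'$ is blocked and $A(t)$ fixes $\one_{S'}$. In both cases, the vector in \eqref{eq:track} at time $t+1$ is $U(t+1)$ plus the averaged initial error. This proves the claim.

The claim gives $\Delta(t)\ge5\eta y$ throughout, and
\[
\|X(2T)-Ky\one_{S'}\|\le(\sqrt n+2\eta)y\le\eta Ky.
\]
Finally, apply Lemma~\ref{lem:tilt} with $g_1=H^2/y^2$ and $g_0=\gamma/y^2$. Here $Tv^2\le K^2H$, $Tg_1\le2H$, and $T\lambda\log^+(\lambda/g_0)\le C_1\log(C_1H/\gamma)$.
\end{proof}

To prove Theorem~\ref{thm:index}(b), let $\alpha>\ind(G_*)$. There are arbitrarily large $k$ with $\Phi_{G_*}(k)\le k^\alpha$. For such $k$, put $K=2n/\eta$, $H=k^\alpha/\eta$ and $y_j=K^jC_0H$. By Lemma~\ref{lem:open}, the chain goes from $0$ to a set $\Pi(e,y_0)$ with probability at least $\exp(-CH)$.

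As long as $y_j\le2k$, we have $\eta y_j\le k$, so some edge $e'$ satisfies $y_j^2G_{e'}(\eta y_j)\le H^2$. Lemma~\ref{lem:transfer} applies with $\gamma=k^{-C}$, by \eqref{eq:poly}. For $n=2$ we have $e=e'$, and \eqref{eq:poly} is not needed. After $\mathcal O(\log k)$ applications, $y_j>2k$. Hence, at a deterministic time $t$,
\[
\PP_0(\Delta(t)\ge k)\ge\exp(-Ck^\alpha\log k).
\]
Thus $\kappa\le\alpha$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:extremal}}
Let $a_j=\zeta_j-\zeta_{j-1}$. Then $a_j=0$ for $j\le0$, $a_1=1/\rho$, and
\begin{equation}\label{eq:a}
\rho\,a_{j+1}=a_j-a_{j-m+1},\qquad j\ge1.
\end{equation}
In particular, $a_j=\rho^{-j}$ for $1\le j\le m$, and $N\ge m$. Put
\[
\rho_*=\max_{0\le q\le1}(q-q^m)=\mu^{-1}-\mu^{-m}=\frac{\theta_n}{1-\theta_n}.
\]

\begin{lemma}\label{lem:weights}
We have $N=\infty$ if and only if $\rho\le\rho_*$. If $N<\infty$ and $1\le J\le N$, then any $m-1$ or fewer of the terms $a_1,\dots,a_{J-1}$ sum to at most $\rho\zeta_J-1$. For $J=N$, this remains true if $a_N$ may also be chosen.
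\end{lemma}
\begin{proof}
Put $q_j=a_{j-1}/a_j$ for $1\le j\le N$, and $q_j=0$ for $j\le0$. By \eqref{eq:a},
\[
\rho\,a_{j+1}=a_j(1-q_jq_{j-1}\cdots q_{j-m+2}).
\]
For $1\le j<N$, this gives $q_{j+1}=\rho/(1-q_j\cdots q_{j-m+2})$. By induction, $q_j$ is non-decreasing.

If $\rho\le\rho_*$, choose $q\in(0,1)$ with $q-q^m=\rho$. Induction gives $a_j>0$ and $q_j\le q$ for all $j\ge1$, so $N=\infty$. Conversely, if $N=\infty$, all the products above are below $1$. Then $q_j$ has a limit $q\le1$, and $q-q^m=\rho$.

Let $N<\infty$. Since $q_j$ is non-decreasing, the sequence $(a_j)_{j\le N}$ is unimodal. By \eqref{eq:rec},
\[
\rho\zeta_J-1=a_{J-m+1}+\dots+a_{J-1}.
\]
The case $J=1$ is trivial. For $J\ge2$, the inequality $a_J>0$ gives $a_{J-1}>a_{J-m}$. By unimodality, each term on the right is at least $a_{J-m}$, and each earlier term is at most $a_{J-m}$. So the right side consists of the $m-1$ largest terms before $a_J$.

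Finally, $a_{N+1}\le0$ gives $a_N\le a_{N-m+1}$. By unimodality, each of $a_{N-m+1},\dots,a_{N-1}$ is at least $a_N$.
\end{proof}

\emph{The lower bound.} We may assume $N<\infty$. Let $G_*=\min_iG_i$, and consider any $\alpha$ with $\ind(G_*)<\alpha<1$. It suffices to show that $\alpha\ge\psi_n(\theta)$. For $s\ge0$, put
\[
F_i(s)=s+\tfrac12\log G_i(\exp s).
\]
Then $F_i(s)-s$ is non-positive and non-increasing. There are arbitrarily large $L$ such that $\min_iF_i(s)\le h:=\alpha L$ for all $s\in[0,L]$.

Call $i$ \emph{weak} at $z\in[0,L-h]$ if $F_i(z+h)\le h$, and \emph{strong} otherwise. At every such $z$, some $i$ is weak. Fix $\epsilon>0$, and take $L$ so large that, for all $i$,
\begin{equation}\label{eq:hyp}
\log\Phi_{G_i}(\exp s)\ge\theta s-\epsilon L,\quad0\le s\le\frac L{1-\theta}.
\end{equation}
Put $h'=h+2\epsilon L/(1-\theta)$.

\begin{claim}\label{claim}
If $i$ is weak at $z$ and $\rho z>h'$, then $i$ is strong throughout an interval of length $\rho z-h'$ in $(0,z]$ that is open on the left and closed on the right.
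\end{claim}
\begin{proof}
Let $w=\rho z-h'+h>h$. Then $\theta(z+w)-\epsilon L=w+\epsilon L$. By \eqref{eq:hyp}, there is $s\le z+w$ with $F_i(s)>w$. In particular, $s>w$. If $s\ge z+h$, weakness at $z$ would give $F_i(s)\le s-z\le w$. So $s<z+h$.

For $s'\in(s-w+h,s]$, we have $F_i(s')\ge F_i(s)-(s-s')>h$. The required interval is $(s-w,s-h]$.
\end{proof}

Start from $z_0=L-h$. For $j=1,\dots,N$, choose $i_j$ that is weak at $z_{j-1}$. If $\rho z_{j-1}>h'$, let $I_j$ be the interval from Claim~\ref{claim}, and let $z_j$ be its right endpoint. Otherwise, let $I_j=\emptyset$ and $z_j=0$. In both cases,
\begin{equation}\label{eq:length}
\rho z_{j-1}-|I_j|\le h'.
\end{equation}

Intervals with the same label are disjoint. Indeed, suppose $j<j'$ and $i_j=i_{j'}$. The point $z_{j'-1}\le z_j$ is not in $I_j$, since this label is weak there. So it lies to the left of $I_j$, while $I_{j'}\subseteq(0,z_{j'-1}]$. As some label is weak at every point, each point lies in at most $m-1$ of the intervals.

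For $z\in(0,z_0]$, let $J(z)$ be the largest $j\le N$ with $z\le z_{j-1}$. If $z\in I_j$, then either $j<J(z)$ or $j=J(z)=N$. Multiply \eqref{eq:length} by $a_j$ and sum over $j$. By Lemma~\ref{lem:weights},
\[
h'\zeta_N\ge\int_0^{z_0}\Big(\rho\zeta_{J(z)}-\sum_{j:\,z\in I_j}a_j\Big)dz\ge L-h.
\]
Dividing by $L$ and letting $\epsilon\to0$ gives $\alpha\zeta_N\ge1-\alpha$, as required.

\emph{Attainment.} We use the following criterion.

\begin{lemma}\label{lem:steps}
Let $s_l\uparrow\infty$. Suppose that $G(\exp s)\ge\frac12\exp(-2u_l)$ for $s\le s_{l+1}$, and that $s_l-u_{l-1}\ge\rho u_l-o(s_l)$. Then $\ind(G)\ge\theta$.
\end{lemma}
\begin{proof}
For $s\in[s_l,s_{l+1}]$, the number $1+\log\Phi_G(\exp s)$ is at least $s_l-u_{l-1}$ and at least $s-u_l$. Averaging these bounds with weights $1-\theta$ and $\theta$ gives $\theta s-o(s)$.
\end{proof}

Let $N<\infty$. Choose positive numbers $h_\nu$ whose ratios $h_{\nu+1}/h_\nu$ exceed $(1+\rho)(1+\zeta_N)$ and tend to infinity. Set $G_i(x)=\frac12\exp(-2u^{(i)}(\log x))$, where $u^{(i)}$ is a left-continuous step function that starts at $0$. For every $\nu$, and every $j\in\{1,\dots,N\}$ with $j\equiv i\pmod m$, let it jump at $h_\nu(1+\zeta_{j-1})$ to the value $h_\nu\zeta_j$. Each $u^{(i)}$ is non-decreasing.

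Just before this jump, its value is $h_\nu\zeta_{j-m}+o(h_\nu)$. So \eqref{eq:rec} and Lemma~\ref{lem:steps} give $\ind(G_i)\ge\theta$.

On $(h_\nu(1+\zeta_{j-1}),h_\nu(1+\zeta_j)]$, the function that has just jumped satisfies $F_i\le h_\nu$. On $[0,h_\nu]$, all of them do. Therefore
\[
\log\Phi_{G_*}\big(\exp(h_\nu(1+\zeta_N))\big)\le h_\nu,
\]
and $\ind(G_*)\le\psi_n(\theta)$. \hfill$\square$

\emph{Derivation of \eqref{eq:singular}.} For $m=2$ and $\rho>1/4$, write $\rho^{-1/2}=2\cos\phi$ with $0<\phi<\pi/2$. The solution of \eqref{eq:a} is $a_j=(2\cos\phi)^{j+1}\sin(j\phi)/\sin\phi$, so $N=\lceil\pi/\phi\rceil-1$. As $\phi\to0$, the ratio $\sin((N-1)\phi)/\sin\phi$ stays in $[1,2]$. Thus $\zeta_N=(1+a_{N-1})/\rho$ is of order $2^{\pi/\phi}$. Finally, $\cot^2\phi=(1-\theta)/(5\theta-1)$ gives $1/\phi=\frac25(\theta-\frac15)^{-1/2}+o(1)$.

\subsection{Proof of Theorem~\ref{thm:example}}
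Apply Lemma~\ref{lem:steps} along each residue class of $i$ modulo $m$, with the points $\log(\ell_i/i)$ and the values $\mu^{i+1}$. Since $\mu^i-\mu^{i-m+1}=\rho_*\mu^{i+1}$, every function in \eqref{eq:example} has index at least $\theta_n$.

Put $D_f(y)=y^2G_f(y)$. For large $y\in(\ell_i,\ell_{i+1}]$, write $e(y)=e_i$. By \eqref{eq:example},
\begin{equation}\label{eq:roles}
\begin{aligned}
D_{e(y)}(y)&=(y/\ell_{i+1})^2\le1,\\
D_f(y)&\ge\min\{(y/\ell_i)^2,\ \ell_{i+1}/y\}\ge1
\end{aligned}
\end{equation}
for all $f\ne e(y)$. Also, for each $M\ge1$ and all sufficiently large $y$,
\begin{equation}\label{eq:half}
D_f(y)\le M\ \Longrightarrow\ y^2G_f(y/2)\le8M.
\end{equation}
To check this, write $f=e_i$ with $\ell_i/i<y\le\ell_{i+m}/(i+m)$. If $y/2\le\ell_i/i$, then $D_f(y)\ge i/2>M$. If $y/2$ and $y$ lie in the same piece of \eqref{eq:example}, then $G_f(y/2)\le8G_f(y)$. In the remaining case, $y^2G_f(y/2)=8\ell_i/y\le8$.

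The next lemma improves on Lemma~\ref{lem:transfer} when one edge is very weak and all others are very strong.

\begin{lemma}\label{lem:walk}
There are constants $K\ge2n/\eta$ and $\Lambda$ with the following property. Suppose that $y\ge\Lambda$, that $y^2G_e(\eta y)\le1/\Lambda$, and that $D_f(y)\ge\Lambda$ for all $f\ne e$. Put $T=\lceil K^2y^2\rceil$.

Then, from any state in $\Pi(e,y)$, with probability at least $K^{-3/2}$, we have $X(T)\in\Pi(e,Ky)$ and $\Delta(t)\ge\eta y$ for all $t\le T$.
\end{lemma}
\begin{proof}
Let $X'$ be the dynamics in which $e$ never fires. Couple it to $X$ through the same matchings, noise, and uniform variables deciding the firings. Let $S$ be the initially higher side of $e$. Let $W(t)$ be the mean of $X'(t)$ on $S$ minus its mean on the other side. Other firings preserve both means. So $W$ is a centered random walk with some step variance $\omega^2>0$, and $W(0)/y\in[3/4,5/4]$. Let
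\[
\mathcal W=\Big\{\min_{t\le T}W(t)\ge\frac y2,\ \ |W(T)-Ky|\le\frac{\eta Ky}{2\sqrt n}\Big\}.
\]

Consider Brownian motion of variance $\omega^2$, started at $a\in[1/4,3/4]$ and killed at $0$. By reflection, its density at time $K^2$ at a point $a'\in[K/2,2K]$ is
\[
\frac{\exp\big(-\frac{(a'-a)^2}{2\omega^2K^2}\big)}{\omega K\sqrt{2\pi}}
\Big(1-\exp\Big(-\frac{2aa'}{\omega^2K^2}\Big)\Big)\ge\frac c{K^2}.
\]
By Donsker's theorem, $\PP(\mathcal W)\ge c/K$ once $y$ is large in terms of $K$. The bound is uniform in $W(0)/y$ by compactness, and $c$ does not depend on $K$. Fix $K$ so large that $c/K\ge3K^{-3/2}$.

Apply Lemma~\ref{lem:confine} to $X'$, on the network without $e$, with $r=\eta y$ and $g=\Lambda/y^2$. Except with probability $CK^2\sqrt\Lambda\exp(-c\sqrt\Lambda)$, we have
\[
R(X'(t)-W(t)\one_S)\le2\eta y\quad\text{for all }t\le T.
\]
If this and $\mathcal W$ hold, the gap of $e$ in $X'$ stays above $\eta y$, and $X'(T)\in\Pi(e,Ky)$. The probability that both hold but $X$ and $X'$ separate is at most $TG_e(\eta y)\le2K^2/\Lambda$. For large $\Lambda$, both error terms are below $K^{-3/2}$.
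\end{proof}

Fix this $K$. For $M\ge1$, call a state $x$ \emph{calm} if $D_f(d_f(x))\le M$ for every edge $f$. Write $r(x)=\max\{1,\Delta(x)\}$. Below, only constants with subscript $M$ depend on $M$. Let $y_*$ be a large constant, independent of $M$.

\begin{lemma}\label{lem:entry}
Let $x$ be calm, and put $r=r(x)$. There are an edge $e$, a time $T_0\le C_Mr^2$ and a number $y_0\ge\max\{y_*,3r/\eta\}$ such that $[\eta y_0,2y_0]$ contains no $\ell_i$ and
\[
\PP_x(X(T_0)\in\Pi(e,y_0))\ge c_M.
\]
\end{lemma}
\begin{proof}
If $r$ is below a constant depending on $M$, use Lemma~\ref{lem:open} with a suitable fixed $y_0$. So assume that $r$ is large. Since $\ell_{i+1}/\ell_i\to\infty$, one of the choices $y_0=nr/\eta$ and $y_0=4nr/\eta^2$ leaves no $\ell_i$ in $[\eta y_0,2y_0]$.

Let $\epsilon=1/(16n^2)$. There are only $n-1$ gaps. Hence, for one of the $n$ numbers $a=\epsilon^jr/n$ with $0\le j<n$, no gap lies in $(\epsilon a,a)$. Call an edge \emph{long} if its gap in $x$ is at least $a$. There is a long edge $e$, since some gap is at least $r/n$. Let $S$ be the side containing its higher endpoint.

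We can write $x=z+z'$, where $z$ has zero gap on every edge that is not long, and $\|z'\|\le n^{3/2}\epsilon a\le a/16$.

Let $T_0=\lceil ca^2\rceil$ with $c$ small. Define $\QQ$ by giving the noise the mean $v\one_S$, where $v=y_0/T_0$, and by blocking each long edge $f$ whenever its gap is at least $d_f(x)/2$. For large $r$, we have $v\le v_0$. By \eqref{eq:half}, the blocked probabilities are at most $8M/a^2$.

By \eqref{eq:U}, with $\QQ$-probability at least $1/2$, we have $\|U\|\le a/16$ up to time $T_0$. On this event, as long as no long edge has fired, the matrices $A(t)$ fix $z$ and $\one_S$. Therefore
\[
\|X(t)-x-vt\one_S\|\le3a/16.
\]
The term $vt\one_S$ widens $e$ and changes no other gap. So every long edge keeps at least half of its initial gap and is blocked. By induction, none fires before $T_0$. It follows that
\[
R(X(T_0)-y_0\one_S)\le\sqrt n\,r+3a/16\le\eta y_0.
\]
Since $T_0(v^2+8M/a^2)\le C_M$, Lemma~\ref{lem:tilt} completes the proof.
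\end{proof}

\begin{lemma}\label{lem:escape}
There is a constant $C_2$, independent of $M$, with the following property. Let $t$ be large, and let $x$ be calm with $r=r(x)\le\sqrt t$. With $\PP_x$-probability at least
\[
c_M(r/\sqrt t)^{3/2}(\log t)^{-C_2},
\]
we have $\Delta(s)\ge3r$ for all $s\in[C_Mr^2,t]$.
\end{lemma}
\begin{proof}
Start with Lemma~\ref{lem:entry}. Put $y_j=K^jy_0$, $f_0=e$ and $f_{j+1}=e(\eta y_j)$. Step $j\ge0$ will lead from $\Pi(f_j,y_j)$ to $\Pi(f_{j+1},y_{j+1})$.

Lemma~\ref{lem:transfer} applies to every step, with $H=\max\{C_0,1/\eta\}$ and $\gamma=1/4$. Its condition on $e'=f_{j+1}$ follows from \eqref{eq:roles}. If $[\eta y_j,2y_j]$ contains no $\ell_i$, the condition on the other edges also follows from \eqref{eq:roles}. Otherwise $j\ge1$, and, as $y_*$ is large, there is no $\ell_i$ in $[\eta y_{j-1},\eta y_j)$. Then $f_j=f_{j+1}$, and that condition is not needed. So every step succeeds with probability at least $c$.

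Suppose now that $j\ge1$ and $\Lambda'\ell_i\le y_j\le\ell_{i+1}/\Lambda'$ for some $i$, where $\Lambda'=\max\{\Lambda,2K/\eta\}$. Then $f_j=f_{j+1}=e_i$. By \eqref{eq:roles}, we can use Lemma~\ref{lem:walk} instead, and the step succeeds with probability at least $K^{-3/2}$.

In both cases, step $j$ lasts at least $y_j^2/H$ slots and keeps the spread at least $\eta y_0\ge3r$. Let $J$ be the first index with $y_J^2\ge Ht$. Steps $0,\dots,J$ cover the required times, and $K^J\le C\sqrt t/r$.

There are $\mathcal O(\log\log t)$ indices $i\ge0$ with $\ell_i\le C\sqrt t$. Each prevents the use of Lemma~\ref{lem:walk} in a bounded number of steps. The probability of success is therefore at least $c_MK^{-3J/2}c^{\,C\log\log t}$, which gives the stated bound.
\end{proof}

We can now prove \eqref{eq:drift}. By \eqref{eq:dissipation},
\begin{multline}\label{eq:energy}
\EE_xR(X(t))^2+\frac p2\sum_{s<t}\sum_{f\in\mathcal E}\EE_xD_f\big(d_f(X(s))\big)\\
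\le R(x)^2+n\sigma^2t.
\end{multline}
So the expected fraction of times $s<t$ at which the state is not calm is at most $2n\sigma^2/(pM)+o(1)$.

Let $B_\nu$ be the set of calm states with $2^\nu\le r(x)<2^{\nu+1}$, where $\nu\ge0$ and $2^{\nu+1}\le\sqrt t$. By Lemma~\ref{lem:escape}, from any state in $B_\nu$, the chain avoids $B_\nu$ during $[C_M4^\nu,t]$ with probability at least
\[
\pi_\nu=c_M(2^\nu/\sqrt t)^{3/2}(\log t)^{-C_2}.
\]
Cover the visits to $B_\nu$ before time $t$ by successive windows of $\lceil C_M4^\nu\rceil$ slots, each starting at the first visit not yet covered. By the strong Markov property, each window is the last with conditional probability at least $\pi_\nu$. The expected number of visits is therefore at most
\[
\lceil C_M4^\nu\rceil/\pi_\nu\le C_M2^{\nu/2}t^{3/4}(\log t)^{C_2}.
\]
Take $b=2C_2+2$, and sum over those $\nu$ with $2^\nu\le\sqrt t/(\log t)^b$. The total is at most $C_Mt/\log t$.

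Hence the upper limit of the average in \eqref{eq:drift} is at most $2n\sigma^2/(pM)$. Since $b$ does not depend on $M$, letting $M\to\infty$ proves the theorem. \hfill$\square$

\end{document}
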